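# Sharper Gate-size Converses for Fault-tolerant Quantum Computation

Claude

*Autonomous unpublished manuscript*

## Abstract

How many physical qubits are needed per logical qubit when gates have size $g$ and are followed by i.i.d. qubit noise $\mathcal N$? For $d$ unencoded input qubits and $g=o(d)$, Uthirakalyani, Nayak and Chatterjee proved the asymptotic lower bound $g/I_c(\mathcal N^{\otimes g})$, where $I_c$ is the coherent information. We improve it to $g/I_c(\mathcal N^{\otimes(g-s)})$. Here $s$, capped at $g$, has order $\ln(d/g)$ for every non-unitary $\mathcal N$. It has order $\sqrt{g\ln(d/g)}$ if $\mathcal N$ has an entanglement-breaking part, as depolarizing and dephasing noise do.

For noise with such a part and quantum capacity $Q>0$, gate size matters even when the input is encoded for free: at depth two or more, the limiting overhead is at least $1/Q+\Omega(g^{-1/2})$. For dephasing noise and large $g$, we attain this order with a memory of exponential lifetime, using free classical computation and an ideal encoder and decoder. We also show that depolarizing noise of strength $1/(2+3^{1/g})$, or $0.24$ when $g=2$, prevents accurate storage of an encoded qubit at depth two or more.

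## 1 Introduction

The threshold theorems [1, 2, 3] established that weak noise can be overcome with a poly-logarithmic number of physical qubits per logical qubit. Later constructions reduced this space overhead to a constant [4, 5]. One would like to know how the best constant depends on the hardware, and in particular on the noise and the size of the gates.

The quantum capacity $Q$ of the noise gives the lower bound $1/Q$ [8], which does not involve the gate size. The bound of [9] does, but it equals $1/Q$ for degradable noise, and it needs an unencoded input. Do small gates have a cost for degradable noise, or after the input has been encoded?

In this paper, we show that they do for a broad class of noise, and we determine the order of this cost for dephasing noise. The reason is that the number of errors at a single gate fluctuates. A circuit must survive these fluctuations, so it can be converted into a code that uses the channel fewer times.

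### 1.1 Related Work

For depolarizing noise, Razborov [6] bounded the threshold by $1-1/g$. Kempe et al. [7] obtained $35.7\%$ for two-qubit unitary gates and $29.3\%$ for CNOT gates. These results say that the output forgets the input, and their models have no noiseless classical memory.

Fawzi, Müller-Hermes and Shayeghi [8] allowed such a memory, ideal encoding and decoding, and gates of any size. They proved that $d$ logical qubits and depth $D$ require $\max\{d/Q,\Omega(\log D)\}$ physical qubits. For depolarizing noise, their threshold bound is $1/3$.

The closest work is that of Uthirakalyani, Nayak and Chatterjee [9]. They viewed each gate of the first layer as a finite blocklength code and obtained the overhead bound $g/I_c(\mathcal N^{\otimes g})$. We start from the same reduction. Baspin et al. [10] gave bounds under geometric locality. Recently, Bharti, Haug and Tanggara [11] found the spacetime cost of a memory under weak erasure noise, up to constant factors and without a restriction on gate size.

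Classically, Niesen, Fragouli and Tuninetti [12] studied line networks whose relays process blocks of limited length. A logarithmic block length plays a role there that is similar to its role in Corollary 1. Our circuits, unlike a line network, may regroup their qubits after every layer.

### 1.2 Our Contribution

Our first result strengthens the main bound of [9] in its own model, by removing $s$ channel uses from the coherent information. For every non-unitary noise, it follows that unencoded inputs require gates of size $\Omega(\ln d)$, however many physical qubits are available.

Our second result allows an ideal encoder. For noise with an entanglement-breaking part and $Q>0$, it raises the bound $1/Q$ of [8] to $1/Q+\Omega(g^{-1/2})$ at every depth $D\ge2$. The proof does not need the value of $Q$. A related argument lowers the depolarizing threshold bound below $1/3$ for every $g$.

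For dephasing noise, we give constructions of matching order. The minimum overhead in the model of Sec. 2 is then as follows, as $d\to\infty$.

| Input | Regime | Earlier lower bound | Minimum overhead |
|---|---|---|---|
| Unencoded | $C\ln d\le g\le d^{1/6}$, polynomial $D$ | $1/Q$ | $1/Q+\Theta(\sqrt{(\ln d)/g})$ |
| Encoded | large fixed $g$, $2\le D\le e^{\gamma d}$ | $1/Q$ | $1/Q+\Theta(1/\sqrt g)$ |

The constants $C$ and $\gamma$ are those of Proposition 4.

### 1.3 Organization

Sec. 2 describes the model and Sec. 3 states the results. Sec. 4 derives the overhead bounds from two lemmas, which are proved in Appendices A and B. Sec. 5 lists open problems. Appendix C proves the threshold bounds, and Appendix D gives the constructions.

## 2 Quantum Computation Model

A circuit has $N$ physical qubits and $D\ge1$ layers. Initially, $d$ of the qubits hold the input and the rest are in a fixed product state.

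A layer divides the qubits into disjoint sets of size at most $g$ and applies one gate to each set. A gate is any quantum instrument, so it may measure qubits, reset them or leave them idle. The qubit channel $\mathcal N$ then acts on each of the $N$ qubits.

Classical storage and computation are free. The sets and the gates may depend on all outcomes of earlier layers, but gates in the same layer do not communicate. At the end, a noiseless decoder acts on all qubits and outcomes. We write $QC$ for the resulting channel.

We call this the model with *unencoded input*. It is the model of [9], where all gates are taken to have size $g$. In the model with *encoded input*, the first layer may be a single gate on all $N$ qubits. That gate plays the role of the ideal encoder of [8].

We say that $\mathcal N$ has an *entanglement-breaking part* of weight $p\in(0,1)$ if
$$\mathcal N=(1-p)\mathcal M+p\mathcal B, \tag{1}$$
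where $\mathcal M$ is a channel and $\mathcal B$ is an entanglement-breaking channel. This holds for every non-unitary unital qubit channel [8, Lemma 4] and for every channel whose Choi matrix has full rank. It fails for zero-temperature amplitude damping with damping probability below one.

The coherent information $I_c(\mathcal F)$ of a channel is the maximum of $I(R\rangle B)=H(B)-H(RB)$ over its input states, where $R$ is a reference and $B$ is the output. The quantum capacity is $Q(\mathcal F)=\sup_m I_c(\mathcal F^{\otimes m})/m$. We put $Q=Q(\mathcal N)$ and $I_c(\mathcal N^{\otimes0})=0$. The symbol $\log$ is the binary logarithm and $h$ is the binary entropy.

### 2.1 Criteria for fault-tolerance

Let $f$ be a unitary channel on $d$ qubits. A circuit is *$\epsilon$-accurate* if
$$F(QC(\psi),f(\psi))\ge1-\epsilon\quad\text{for every pure state }\psi,$$
where $F$ is the squared fidelity. Throughout, $\epsilon\le1/3$.

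The decoder can absorb $f^{-1}$, so we take $f$ to be the identity. The same reduction covers the class of functions in [9, Theorem 1]. By the relation between average fidelity and entanglement fidelity [13], the entanglement fidelity of $QC$ is at least $1-3\epsilon/2\ge1/2$.

## 3 Converse for $\epsilon$-accurate Computing

The first proposition concerns unencoded inputs.

**Proposition 1.** *Let $\mathcal N$ be non-unitary, let $g<d$, and put $L=\ln(d/g)$. Suppose that an $\epsilon$-accurate circuit with unencoded input has first-layer gates of sizes $g_1,\dots,g_G\le g$. Then*
$$\sum_{i=1}^G I_c\big(\mathcal N^{\otimes(g_i-s(g_i))}\big)\ge(1-\delta)\,d,\qquad \delta=O\big((g/d)^{1/9}\big), \tag{2}$$
*where $s(n)=\min\{n,\lfloor cL\rfloor\}$ and $c>0$ depends only on $\mathcal N$. If $\mathcal N$ satisfies (1), then (2) also holds with*
$$s(n)=\min\big\{n,\big\lfloor\tfrac12\sqrt{pnL}\big\rfloor\big\}.$$

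The second concerns encoded inputs.

**Proposition 2.** *Let $\mathcal N$ satisfy (1) and let $Q>0$. There is $c>0$, depending only on $\mathcal N$, such that for every fixed $g\ge1$, all $\epsilon$-accurate circuits with encoded input and depth $D\ge2$ satisfy*
$$\liminf_{d\to\infty}\frac Nd\ge\frac1Q\Big(1+\frac c{\sqrt g}\Big).$$

Both are proved in Sec. 4.

### 3.1 Lower bound on space overhead

**Corollary 1.** *Consider $\epsilon$-accurate circuits with unencoded input and non-unitary noise.*

1. *If all first-layer gates have size $g$, then $N/d\ge(1-\delta)\,g/I_c(\mathcal N^{\otimes(g-s(g))})$.*
2. *There is $c'>0$, depending only on $\mathcal N$, such that no such circuit exists when $g\le c'\ln d$ and $d$ is large.*
3. *If (1) holds, $Q>0$ and $g\le d^{1/6}$, then $N/d\ge1/Q+\Omega(\sqrt{(\ln d)/g})$ for large $d$.*

*Proof.* Part 1 is (2) with $N=Gg$. For part 2, take $c'=c/2$. Then $s(g_i)=g_i$ for large $d$, and the left side of (2) vanishes.

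For part 3, put $x=\min\{1,\frac14\sqrt{pL/g}\}$. For large $d$ we have $s(n)\ge xn$ for all $n\le g$, so $(1-\delta)d\le(1-x)NQ$. This excludes $x=1$. The claim follows because $\delta=O(d^{-5/54})=o(x)$. ∎

The limiting bound of [9] is part 1 with $s=0$. Since $I_c(\mathcal N^{\otimes m})$ is nondecreasing in $m$, part 1 implies that bound whenever $g=o(d)$. For $g>d^{1/6}$ the term $\delta$ may hide the gain, and we claim no improvement there.

### 3.2 Upper bound on noise threshold

By Corollary 1, the threshold for unencoded inputs and fixed $g$ is zero. We therefore turn to encoded inputs.

**Proposition 3.** *Let $\mathcal N$ satisfy (1), fix $g$, and put*
$$t=\frac p2\big(3^{1/g}-1\big),\qquad \mathcal N'=\frac{\mathcal N+t\mathcal B}{1+t}.$$
*Consider circuits with encoded input and $D\ge2$.*

1. *If they are $\epsilon$-accurate, then $\limsup_{d\to\infty}d/N\le Q(\mathcal N')$.*
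2. *If $\mathcal N'$ is antidegradable, none is $\epsilon$-accurate with $\epsilon<1/6$, for any $N$ and any $d\ge1$.*
3. *For $\mathcal N(\rho)=(1-p)\rho+pI/2$, the conclusion of part 2 holds when $p\ge1/(2+3^{1/g})$. If $g=2$, it holds when $p\ge0.24$.*

The proof is in Appendix C. Depolarizing noise has $I_c(\mathcal N)>0$ for $p<0.252$. Thus two-qubit gates already fail at noise levels where the bounds of [8, 9] are finite.

### 3.3 Discussions

The square-root terms above cannot be improved in general.

**Proposition 4.** *Let $\mathcal N(\rho)=(1-q)\rho+qZ\rho Z$ with $0<q<1/2$, so that $Q=1-h(q)$. Fix $\epsilon>0$. For all large $d$, there are $\epsilon$-accurate circuits with the following parameters.*

1. *Unencoded input, any $D\le d^a$, any $C\ln d\le g\le d^{1/6}$, and $N/d\le1/Q+C\sqrt{(\ln d)/g}$. Here $a>0$ is fixed and $C=C(q,a)$.*
2. *Encoded input, any fixed $g\ge g_0(q)$, any $D\le e^{\gamma d}$, and $N/d\le1/Q+C/\sqrt g$. Here $C=C(q)$ and $\gamma=\gamma(q,g)>0$.*

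The proof is in Appendix D. Dephasing noise satisfies (1) with $p=2q$, so the table in Sec. 1.2 follows.

These circuits are memories. They leave $f$ to the noiseless decoder, as the model permits, and we make no claim about the efficiency of their classical processing.

## 4 Proof of Propositions 1 and 2

We use four known facts.

**(F1)** For a state on $RB$, the best fidelity with a maximally entangled state that a channel on $B$ can achieve is $2^{-H_{\min}(R|B)}/\dim R$. This quantity is multiplicative on product states [14].

**(F2)** If $R$ has $k$ qubits and this best fidelity is at least $1-\theta\ge1/2$, then $I(R\rangle B)\ge(1-2\theta)k-h(\theta)$ [15].

**(F3)** If $\mathcal B$ is entanglement-breaking, then $I_c(\mathcal B\otimes\mathcal F)=I_c(\mathcal F)$ for every channel $\mathcal F$. Indeed, $\mathcal B$ is a measurement followed by a preparation, and one may condition on the outcome. This includes noiseless classical channels.

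**(F4)** For every finite-dimensional channel $\mathcal T$ and every $\eta>0$, codes that generate at least $m(Q(\mathcal T)+\eta)$ Bell pairs over $\mathcal T^{\otimes m}$ have fidelity tending to zero as $m\to\infty$. The input state and the decoder are arbitrary. This is the strong converse of Cheng and Tomamichel [16, Theorem 5] and of Beigi and Tomamichel [17, Theorem 1]. If $\epsilon\to0$, the ordinary weak converse is enough for our proofs.

A *$(k,\theta)$-code* for a channel transmits $k$ qubits with entanglement fidelity at least $1-\theta$. Its encoder may also send a noiseless classical message. The first lemma says that a very reliable code can spare some channel uses.

**Lemma 1.** *Suppose that $\mathcal N^{\otimes n}$ has a $(k,\theta)$-code, and let $0\le s\le n$. Then $\mathcal N^{\otimes(n-s)}\otimes\mathcal B^{\otimes s}$ has a $(k,\theta')$-code, for some entanglement-breaking $\mathcal B$, in each of these cases:*

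*(a) $\mathcal N$ is non-unitary and $\theta'=4\kappa^s\sqrt\theta$, where $\kappa\ge2$ depends only on $\mathcal N$;*

*(b) $\mathcal N$ satisfies (1) and $\theta'=e^{s^2/(2pn)}\sqrt\theta$.*

*Proof of Proposition 1.* Entangle the input maximally with a reference. Let gate $i$ of the first layer receive $d_i$ input qubits. With its best decoder, this gate is a $(d_i,\theta_i)$-code for $\mathcal N^{\otimes g_i}$, where we take $\theta_i$ minimal.

The state after the first layer is a product over the gates, and the rest of the circuit is one channel. So (F1) gives $\prod_i(1-\theta_i)\ge1/2$, and hence $\sum_i\theta_i<1$.

Put $\theta=\sqrt{g/d}=e^{-L/2}$. Fewer than $1/\theta$ gates have $\theta_i>\theta$. Together they receive at most $g/\theta=\theta d$ input qubits.

Apply Lemma 1 to each remaining gate, with $s=s(g_i)$ and $c=1/(8\ln\kappa)$. For either choice of $s(\cdot)$, the new error is at most $\theta'=4e^{-L/8}$. We may assume $\theta'\le1/2$, since otherwise (2) is trivial for a large enough constant in $\delta$. By (F2) and (F3),
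$$I_c\big(\mathcal N^{\otimes(g_i-s(g_i))}\big)\ge\big(1-2\theta'-h(\theta')\big)d_i .$$
This is also true when $d_i=0$. Summing gives (2) with $\delta=\theta+2\theta'+h(\theta')=O(e^{-L/9})$. ∎

With an encoded input, individual gates need not be reliable. We use instead that the noise entering a gate is unusually strong with constant probability.

**Lemma 2.** *Let $\mathcal N$ satisfy (1) and let $\eta>0$. There are integers $K\ge2$ and $n_0$, depending only on $p$ and $\eta$, with the following property. For $n\ge n_0$ and $s=\lceil\sqrt n\rceil$, there are channels $\mathcal A,\mathcal A'$ such that*
$$\mathcal N^{\otimes n}=\tfrac1K\mathcal A+\big(1-\tfrac1K\big)\mathcal A'$$
*and, for every channel $\mathcal F$,*
$$I_c(\mathcal A\otimes\mathcal F)\le I_c(\mathcal N^{\otimes(n-s)}\otimes\mathcal F)+\eta s. \tag{3}$$

*Proof of Proposition 2.* Use Lemma 2 with $\eta=Q/2$ and $n=\max\{g,n_0\}$. Let $\mathcal T=\mathcal A\otimes\mathcal N^{\otimes(3K-1)n}$. Applying (3) in turn to each copy of $\mathcal A$ in a tensor power of $\mathcal T$ gives
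$$Q(\mathcal T)\le(3Kn-s)Q+\eta s=(3Kn-s/2)Q. \tag{4}$$

Entangle the input maximally with a reference. Fix an outcome of the first layer for which the final fidelity is at least $1/2$. The gates of the second layer are now fixed.

Merge these gates greedily into groups of between $n$ and $2n$ qubits, with fewer than $n$ qubits left over. For $N\ge3n$ there are at least $N/(3n)$ groups. Select $\lfloor N/(3n)\rfloor$ of them. In each selected group, mark $n$ qubits and toss an independent coin with heads probability $1/K$. Let the first-layer noise on the marked qubits be $\mathcal A$ on heads and $\mathcal A'$ on tails. On average over the coins, the circuit is unchanged.

A sender and a receiver who know the coins can now simulate the circuit.

- For a group with heads, the sender transmits the marked qubits through $\mathcal A$ and the others through $\mathcal N$. The receiver applies the second-layer gates and their noise.
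- For all other qubits, the sender applies the first-layer noise and the second-layer gates. She transmits the outputs through $\mathcal N$ and the outcomes classically.

The receiver then runs the remaining layers and the decoder.

If there are $H$ heads, they have used $\mathcal A^{\otimes H}\otimes\mathcal N^{\otimes(N-Hn)}$. Put $m=N/(3Kn)$, which tends to infinity with $d$. With probability $1-o(1)$ we have $H=(1+o(1))m$, and then $(1+o(1))m$ uses of $\mathcal T$ suffice. By averaging, we can fix such coins, and the classical messages, while keeping fidelity at least $1/2-o(1)$.

The result is an entanglement-generation code for $\mathcal T$. By (F4) and (4),
$$\limsup_{d\to\infty}\frac dN\le\frac{Q(\mathcal T)}{3Kn}\le Q\Big(1-\frac1{6K\sqrt n}\Big).$$
Since $n\le n_0g$, the proposition holds with $c=1/(6K\sqrt{n_0})$. ∎

## 5 Conclusion and Future Work

For noise with an entanglement-breaking part and positive capacity, gates of bounded size keep the overhead strictly above $1/Q$ at depth two or more, even with ideal encoding. For dephasing noise, the excess has order exactly $g^{-1/2}$ as $g$ grows.

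The constant in this excess remains open. For zero-temperature amplitude damping, we have proved only the logarithmic form of Proposition 1, and it would be interesting to extend the square-root bounds to that channel. We also do not know whether the overhead of Proposition 4 can be achieved when the noisy gates must carry out the computation themselves.

## Appendix A: Proof of Lemma 1

**Part (a).** Let $K_a$ be Kraus operators of $\mathcal N$, and let $\mathcal N^c$ be the complementary channel. The range of its adjoint is the span of the operators $K_a^\dagger K_b$.

If this span contained only scalars, all $K_a$ would be multiples of one unitary. So it contains a non-scalar Hermitian operator. It also contains $I$, and therefore the two rank-one spectral projections $\Pi_0,\Pi_1$ of that operator.

Choose $O_x$ with $(\mathcal N^c)^\dagger(O_x)=\Pi_x$, and define
$$\Theta(\sigma)=\sum_{x=0}^1\operatorname{tr}(O_x\sigma)\,\Pi_x,\qquad\kappa=\|O_0\|+\|O_1\|\ge2 .$$
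Then $\|\Theta\|_\diamond\le\kappa$. The channel $\mathcal B=\Theta\circ\mathcal N^c$ is complete dephasing in the basis $\Pi_0,\Pi_1$. It is entanglement-breaking and is its own complement.

Purify the encoded maximally entangled state. Let $E$ consist of the purifying system and the $n$ channel environments, and let $\pi_R$ be maximally mixed. By Uhlmann's theorem, the best decoding fidelity is $\max_\sigma F(\omega_{RE},\pi_R\otimes\sigma_E)$, where $\omega$ is the state after the noise. The Fuchs–van de Graaf and triangle inequalities give
$$\|\omega_{RE}-\pi_R\otimes\omega_E\|_1\le4\sqrt\theta .$$

Apply $\Theta$ to $s$ of the channel environments. This turns $\omega$ into the corresponding state $\omega'$ for $\mathcal N^{\otimes(n-s)}\otimes\mathcal B^{\otimes s}$. Hence
$$\|\omega'_{RE}-\pi_R\otimes\omega'_E\|_1\le4\kappa^s\sqrt\theta .$$
Since $F(\rho,\sigma)\ge1-\|\rho-\sigma\|_1$, Uhlmann's theorem supplies the required decoder.

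**Part (b).** We change measure, as in classical sphere-packing arguments [18]. For $S\subseteq\{1,\dots,n\}$, let $\mathcal N_S$ apply $\mathcal B$ on $S$ and $\mathcal M$ elsewhere. For a distribution $\mu$ on such sets, put $\mathcal N_\mu=\mathbb E_{S\sim\mu}\mathcal N_S$. Then $\mathcal N^{\otimes n}=\mathcal N_P$, where $P$ includes each position independently with probability $p$.

Let $P_s$ be the law of $S\cup U$, where $S\sim P$ and $U$ is an independent uniform set of size $s$. The likelihood ratio is
$$\Lambda(S)=\frac{P_s(S)}{P(S)}=p^{-s}\Pr_U[U\subseteq S]=p^{-s}\binom{|S|}s\Big/\binom ns. \tag{5}$$
Let $U'$ be an independent copy of $U$. It contains a given $j$-set with probability at most $(s/n)^j$. Therefore
$$\mathbb E_P\Lambda^2=\mathbb E\,p^{-|U\cap U'|}\le\sum_{j}\binom sj\Big(\frac1p-1\Big)^j\Big(\frac sn\Big)^j\le e^{s^2/(pn)}. \tag{6}$$

Let $e(S)\in[0,1]$ be the error of the given code over $\mathcal N_S$. Entanglement fidelity is linear in the channel, so $\mathbb E_Pe\le\theta$. By Cauchy–Schwarz,
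$$\mathbb E_{P_s}e=\mathbb E_P[\Lambda e]\le e^{s^2/(2pn)}\sqrt\theta .$$
Some fixed $U$ does at least as well. Given $U$, the channel is $\mathcal B$ on $U$ and $\mathcal N$ elsewhere. ∎

## Appendix B: Proof of Lemma 2

We keep the notation of part (b) above. Call $S$ *bad* if $\Lambda(S)>K/2$. By (6) and Markov's inequality,
$$\tau:=P_s(\text{bad})\le2e^{4/p}/K .$$
Put $b=\log(4e/p)$. Choose $K$ large enough that this bound ensures $\tau\le1/2$ and $b\sqrt\tau\le\eta/2$. Choose $n_0$ so that $\log(n+1)\le\eta\sqrt n/2$ for all $n\ge n_0$.

Let $\nu$ be $P_s$ conditioned on the set not being bad. Then $\nu\le KP$, so $\nu'=(KP-\nu)/(K-1)$ is a distribution. Put $\mathcal A=\mathcal N_\nu$ and $\mathcal A'=\mathcal N_{\nu'}$. It remains to prove (3).

Fix $\mathcal F$ and an input state. Write $\Phi(\mu)$ for $I(R\rangle B)$ at the output of $\mathcal N_\mu\otimes\mathcal F$. For any random variable $Y$ jointly distributed with $S\sim\mu$,
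$$\Phi(\mu)\le\mathbb E_Y\Phi(\mu\mid Y)\le\Phi(\mu)+I(Y;S). \tag{7}$$
Indeed, the middle term exceeds the first by $I(R;Y|B)$, and
$$0\le I(R;Y|B)\le I(Y;RB)\le I(Y;S).$$

**Changing the number of errors.** Let $\phi(w)$ be the value of $\Phi$ on uniform sets of size $w$. We claim that
$$\phi(w)\le\phi(w')+b\,(w'-w)\qquad\text{if }w\le w'\text{ and }w'\ge pn. \tag{8}$$

Let $m=w'-w\ge1$. Choose a uniform $w'$-set $S'$ and a uniform $m$-subset $V$ of it, and put $S=S'\setminus V$. Given $V$, the channels defined by $S$ and $S'$ differ only on $V$. Their outputs agree once those $m$ qubits are discarded. Discarding $m$ qubits lowers coherent information by an amount in $[0,2m]$, so the two conditional values of $\Phi$ differ by at most $2m$.

Using (7) twice gives $\phi(w)\le\phi(w')+2m+I(V;S')$. Moreover,
$$I(V;S')=\log\binom nm-\log\binom{w'}m\le m\log\frac{en}{w'}\le m\log\frac ep .$$
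This proves (8).

**Removing the bad sets.** By (5), $\Lambda(S)$ is nondecreasing in $|S|$ and is at most $(|S|/pn)^s$. So every bad set has more than $pn$ elements and is larger than every set that is not bad.

Let $W'$ be the size of a sample from $P_s$. It is $s$ plus a binomial variable, so its variance is at most $n/4$. If the sample is not bad, put $W=W'$. Otherwise let $W$ be the size of a fresh sample from $\nu$. Then $W$ has the size distribution of $\nu$, and $W\le W'$. By Cauchy–Schwarz,
$$\mathbb E(W'-W)=\frac{\mathbb E[(W'-\mathbb EW')\mathbf 1_{\rm bad}]}{1-\tau}\le\sqrt{\tau n}.$$

Both $\nu$ and $P_s$ are uniform given the size. Hence (7) and (8) yield
$$\Phi(\nu)\le\mathbb E\phi(W)\le\mathbb E\phi(W')+b\sqrt{\tau n}\le\Phi(P_s)+\log(n+1)+b\sqrt{\tau n}\le\Phi(P_s)+\eta s .$$
Finally, condition $P_s$ on $U$. By (7) and (F3), $\Phi(P_s)\le I_c(\mathcal N^{\otimes(n-s)}\otimes\mathcal F)$. Maximizing over the input gives (3). ∎

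## Appendix C: Proof of Proposition 3

**Part 1.** Condition on the outcome of the first layer. Let $\mathcal G$ be a second-layer gate on $n\le g$ qubits, and put $\mathcal P=\mathcal N^{\otimes n}$. Together with the noise before and after it, the gate acts as $\mathcal P\mathcal G\mathcal P$. Its classical outcome is not affected by noise.

We use a signed decomposition, a device familiar from error mitigation [19]. Expand
$$\mathcal P=\big((1+t)\mathcal N'-t\mathcal B\big)^{\otimes n}=\mathcal X-\mathcal Y,$$
where $\mathcal X$ collects the terms with an even number of factors $\mathcal B$. Both $\mathcal X$ and $\mathcal Y$ are nonnegative combinations of tensor products of $\mathcal N'$ and $\mathcal B$.

In the completely positive order, $p\mathcal B\le\mathcal N$. Thus
$$\mathcal X+\mathcal Y=(\mathcal N+2t\mathcal B)^{\otimes n}\le(1+2t/p)^n\mathcal P\le3\mathcal P .$$
It follows that $\mathcal Z=\mathcal X/2-\mathcal Y=(3\mathcal P-\mathcal X-\mathcal Y)/4$ is a nonnegative multiple of a channel. Direct expansion gives
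$$\mathcal P\mathcal G\mathcal P=\mathcal X\mathcal G\mathcal Z+\mathcal Z\mathcal G\mathcal X+\mathcal Y\mathcal G\mathcal Y. \tag{9}$$

Every term contains $\mathcal X$ or $\mathcal Y$. So $\mathcal P\mathcal G\mathcal P$ is a mixture of channels, each of which can be simulated by at most $n$ uses of $\mathcal N'$ and forward classical communication. The whole circuit can therefore be simulated with $N$ uses of $\mathcal N'$. Fix the best random choices and classical messages, and apply (F4).

**Part 2.** A channel is antidegradable exactly when some channel with two outputs has it as both marginals. This class contains the entanglement-breaking channels. It is closed under mixtures, tensor products and composition with any channel on either side.

By (9), each $\mathcal P\mathcal G\mathcal P$ belongs to the class. Choosing the two-output channel according to the first-layer outcome shows that $QC$ does too. Restricted to one input qubit, an $\epsilon$-accurate circuit would thus give a universal cloner with fidelity $1-\epsilon$. The optimal fidelity is $5/6$ [20].

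**Part 3.** Depolarizing noise of strength in $[1/3,1]$ is antidegradable [20]. The strength of $\mathcal N'$ is $(p+t)/(1+t)$, which is at least $1/3$ exactly when $p(2+3^{1/g})\ge1$.

Now let $g=2$, and pad one-qubit gates with a dummy qubit. Let $\mathcal R_w$ replace a uniformly random set of $w$ of the two qubits by maximally mixed qubits. Identity (9) also holds with
$$\mathcal Z=(1-p)^2\mathcal R_0,\qquad\mathcal Y=2p(1-p)\mathcal R_1+p^2\mathcal R_2,\qquad\mathcal X=\mathcal Z/2+\mathcal Y .$$
The channel $\mathcal R_2$ is antidegradable. So is $\mathcal R_1$, since one can give a random qubit to each receiver. It remains to treat $\mathcal X$.

We use cloners of the type in [21]. Define isometries $V_0\psi=\psi_B\otimes\beta_{B'C}$ and $V_1\psi=\psi_{B'}\otimes\beta_{BC}$, where $\beta=(|00\rangle+|11\rangle)/\sqrt2$. The $B$ marginal of $V_i\rho V_j^\dagger$ is $\rho$ for $i=j=0$, is $\rho/2$ for $i\ne j$, and is $\operatorname{tr}(\rho)I/2$ for $i=j=1$. The operator
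$$3(V_0\otimes V_0+V_1\otimes V_1)+4(V_0\otimes V_1+V_1\otimes V_0)$$
is proportional to an isometry and is symmetric in the two receivers. By the rules just stated, its marginal is $\frac12(91\mathcal R_0+112\mathcal R_1+18\mathcal R_2)$.

With $y=p/(1-p)$, the map $\mathcal X$ is proportional to $91\mathcal R_0+364y\,\mathcal R_1+182y^2\mathcal R_2$. If $p\ge0.24$, then $y\ge6/19$, so $364y>112$ and $182y^2>18$. Hence $\mathcal X$ is a nonnegative combination of antidegradable channels, and the argument of part 2 applies. ∎

## Appendix D: Proof of Proposition 4

We work in the Hadamard basis, where the noise flips each bit with probability $q$. For a noise pattern $e$, write $\ell(e)=-\log\Pr(e)$. This is a sum of independent bounded variables, each with mean $h(q)$.

### D.1 Unencoded input

Put $u=C'\sqrt{g\ln d}$. Take a random linear code of length $g$ with $\lceil gh(q)+2u\rceil$ parity checks. At most $2^{\ell(e)}$ patterns are at least as likely as $e$. So maximum-likelihood decoding fails with average probability at most
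$$\Pr[\ell(e)>gh(q)+u]+2^{-u}.$$
For $g\ge\ln d$ and a large constant $C'$, Hoeffding's inequality makes this at most $d^{-a-2}$.

Fix such a code. Its dimension is $k\ge gQ-2u-1$, which is at least $gQ/2$ if $C$ is large. Encode the input in $\lceil d/k\rceil$ blocks, and correct each block in every later layer and in the decoder. The total failure probability is at most $1/d$, and $N=g\lceil d/k\rceil$. This proves part 1.

### D.2 Encoded input

The construction draws on generalized concatenation [22], parity measurement with entangled ancillas [1], Gallager's random coding bound [18] and expander codes [23]. Ancillas are shared in time, as in [4].

Let $C_1,C_2$ be large constants depending on $q$, and put
$$n=\lfloor g/C_1\rfloor,\qquad r=4\lceil\sqrt n\rceil,\qquad r_0=\lceil nh(q)+C_2\sqrt n\rceil,\qquad k=n-r_0,$$
$$J=\lfloor n^{1/4}\rfloor,\qquad T=2^J,\qquad\alpha=2^{-10}n^{-2}.$$
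For large $g$ we have $Jr\le k\le rT$. The circuit only records syndromes. The decoder makes all corrections to the data.

**Blocks.** A block of $n$ qubits stores $x\in\mathbb F_2^k$ coherently as $A^{-1}(0,x)$. The invertible matrix $A$ is uniformly random and is drawn afresh for each block and layer. After noise $e$, the next gate applies $A$, measures and resets the first $r_0$ bits, and encodes again.

Write $Ae=(\sigma_0,\sigma_1,\dots,\sigma_J,*)$, where $\sigma_0$ has $r_0$ bits and each other $\sigma_j$ has $r$ bits. Thus $\sigma_0$ is observed, and the other $k$ bits are added to $x$. The part of $x$ that receives $\sigma_j$ is called *chunk $j$*.

**Parities across gates.** Suppose that gates $1,\dots,l$ of one layer hold $m$-bit strings $y_1,\dots,y_l$. In the preceding layer, prepare a state proportional to $\sum_{a_i\in\mathbb F_2^m}|a_i,a_i\rangle$ for each pair of gates $i,i+1$. Protect each half by a linear code of length $O(m)$ with failure probability at most $e^{-m}$ [18]. Put $a_0=a_l=0$.

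Gate $i$ decodes its halves. It adds $y_i+a_i$ to its copy of $a_{i-1}$ and measures that register. It then measures its copy of $a_i$ in the conjugate basis.

The outcomes of the first kind sum to $\sum_iy_i$. Given these outcomes, each $a_i$ is $y_1+\dots+y_i$ plus a constant. So the action on the data is a projection onto a value of $\sum_iy_i$, times a scalar and a known product of phase flips. An uncorrected bit flip on an ancilla changes only the reported value and a global sign.

This measurement uses $O(m)$ ancillas per gate for two layers. Its report is wrong with probability at most $2le^{-m}$. Several such measurements can run together, since they are all diagonal on the data.

**Clusters.** A cluster consists of $T$ blocks. For $1\le j\le J$ and each dyadic interval of $2^j$ blocks, we require their $j$-th chunks to sum to zero. These are at most $rT$ constraints, so the allowed contents have dimension at least $T(k-r)$. The constraints of level $j$ are measured every $2^j$ layers. A *round* is $T$ layers.

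The errors of one cluster in one round form a $T\times T$ array, indexed by block and layer. Suppose that the reports are correct. Then the observed $\sigma_0$ and the differences of successive reports give the sum of $\sigma_j$ over each dyadic square of side $2^j$, for $0\le j\le J$. We claim that the most likely array consistent with these sums is wrong with probability at most $2^{-J}$.

Fix the true array $(e_v)$ and a competitor $(e'_v)$ that differs from it exactly on a nonempty set $X$ of cells. Let $b(X)$ count the dyadic squares of side at least $2$ that meet $X$. The vectors $A_v(e_v+e'_v)$, $v\in X$, are independent and uniform among nonzero vectors. Consistency imposes $r_0|X|+r\,b(X)$ independent linear conditions on them. Its probability is therefore at most
$$2^{-(r_0-1)|X|-r\,b(X)}.$$

For a given $X$, at most $\prod_{v\in X}2^{\ell(e_v)}$ competitors are at least as likely as the true array. Put $\lambda=n^{-1/2}$ and use $\min\{1,x\}\le x^\lambda$. The failure probability is at most
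$$\sum_{X\ne\emptyset}z_0^{|X|}\,2^{-\lambda r\,b(X)},\qquad z_0=\mathbb E\,2^{\lambda(\ell(e)-r_0+1)} .$$
Hoeffding's lemma gives $z_0\le1/4$ when $C_2$ is large. Let $z_j$ be the same sum for an array of side $2^j$. Splitting that array into quadrants gives, by induction,
$$z_j=2^{-\lambda r}\big((1+z_{j-1})^4-1\big)\le\tfrac1{16}\cdot8z_{j-1}.$$
Thus $z_J\le2^{-J}$, as claimed. Allowing for wrong reports, the estimate for one cluster in one round fails with probability at most $2^{-J}+4T^2e^{-r}$.

**Outer code.** Take $M$ clusters, where $n$ divides $M$, and five partitions of them into parts of size $n$. Each part is a *check*: the contents of its clusters must sum to zero. The resulting code has dimension at least $M(1-5/n)T(k-r)$.

We choose the partitions so that every set of $x\le\alpha M$ clusters has at least $x$ checks containing exactly one of its members. To see that this is possible, take independent random partitions and reveal the $5x$ memberships in turn. Each falls in a check already met with probability at most $2xn/M$. Failure needs more than $2x$ such repeats. Its total probability is at most
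$$\sum_{1\le x\le\alpha M}\Big(\frac{eM}x\Big)^x2^{5x}\Big(\frac{2xn}M\Big)^{2x}\le\sum_{x\ge1}(e/8)^x<1 .$$
Consequently, a word supported on exactly $x\le\alpha M$ clusters violates at least $x$ checks.

All checks are measured at the end of each round. A check takes $T$ parity measurements with $l=n$ and $m=k$, so it is misreported with probability at most $2nTe^{-k}$.

For large $g$, this probability and the cluster failure probability are both at most $\alpha/16$. Within a round, different clusters fail independently, and so do different checks. By the Chernoff bound, except with probability $2e^{-\alpha M/48}$, a round has at most $\alpha M/8$ failures of each kind.

**Decoding.** Assume that every round obeys these bounds. The decoder goes through the record and maintains an estimate of the accumulated error that is wrong on at most $\alpha M/4$ clusters.

After it adds the cluster estimates for the next round, the discrepancy $u$ is supported on at most $\alpha M/2$ clusters. The reports give the syndrome of $u$ with at most $\alpha M/8$ wrong checks. Among words supported on at most $\alpha M/2$ clusters, the decoder chooses $u'$ whose syndrome is closest to the reported one.

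Then $u-u'$ is supported on at most $\alpha M$ clusters and violates at most $\alpha M/4$ checks. So it is supported on at most $\alpha M/4$ clusters, and adding $u'$ to the estimate restores the invariant.

At the end, the decoder measures the checks exactly. The same step now gives $u'=u$. It removes the accumulated error and the known phase flips, and recovers the input exactly.

**Counting qubits.** The largest gate has $n+O(Jr+k)\le C_1n\le g$ qubits. In one round, each block uses
$$O\Big(k+\sum_{j=1}^JrT2^{-j}\Big)=O(rT)$$
ancillas, counted once for each layer of use.

Run $T$ independent copies of the construction, with their rounds offset by $0,\dots,T-1$ layers, and let them share a pool of ancillas. Every layer then needs only $O(r)$ ancillas per block. The first layer and the decoder simulate the missing parts of the first and last rounds.

We have stored at least $MT^2(1-5/n)(k-r)$ logical qubits in $MT^2(n+O(r))$ physical qubits. Choose the least admissible $M$ for which the first quantity is at least $d$. For large $d$, this gives $N/d\le1/Q+O(g^{-1/2})$.

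The total failure probability is at most $2T(D+2)e^{-\alpha M/48}$. For fixed $g$ we have $M=\Theta(d)$, so this tends to zero when $D\le e^{\gamma d}$ and $\gamma$ is small. The failure event does not depend on the input, so the random matrices can be fixed by averaging. ∎
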